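\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathscr{A}}
\DeclareMathOperator{\dv}{div}

\title{Sharp Rates for Higher Order Langevin Monte Carlo\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-U}$ be a distribution on $\R^d$, where $\nabla U$ may grow superlinearly and $\nabla^3U$ is locally H\"older continuous with exponent $\beta$. Sabanis and Zhang proved that their higher order Langevin algorithm (HOLA) has rate $1$ in total variation and, for strongly convex $U$, rate $1+\beta/2$ in Wasserstein-2 distance. We give an explicit unadjusted algorithm, also based on three derivatives at the current point, which has rate $2+\beta/2$ in Wasserstein-2 distance and $(3+\beta)/2$ in total variation. No convexity or additional smoothness is assumed. More generally, for a potential of H\"older smoothness $s\ge3$ we obtain the rates $(s+1)/2$ and $s/2$, and show that raising the order of the scheme cannot improve them. For HOLA itself, the exact worst-case rate is shown to be $3/2$ in both distances, whatever the value of $\beta$.
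\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning require samples from a distribution $\pi$ on $\R^d$ whose density $\hat\pi\propto e^{-U}$ is known only through the potential $U$. Unadjusted Langevin algorithms produce approximate samples by discretizing the SDE
\begin{equation}\label{sde}
dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t ,
\end{equation}
which leaves $\pi$ invariant. With step size $\gamma$, the resulting chain has a different invariant measure $\pi_\gamma$. We say that an algorithm has rate $\kappa$ in a given distance if the distance between $\pi_\gamma$ and $\pi$ is $O(\gamma^\kappa)$. When $\nabla U$ grows superlinearly, the coefficients of an explicit scheme have to be tamed to keep the chain stable \cite{tula}.

Sabanis and Zhang \cite{SZ} obtained a rate larger than $1$ in this setting by taming the It\^o--Taylor scheme of strong order $1.5$. Write $H=\nabla^2U$, and let $Z_n,Z_n'$, $n\ge1$, be independent standard Gaussian vectors in $\R^d$. In law, their algorithm HOLA is
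\begin{equation}\label{hola}
\begin{split}
X_{n+1}=X_n&-\gamma\nabla U_\gamma+\frac{\gamma^2}{2}\big((H\nabla U)_\gamma-(\nabla\Delta U)_\gamma\big)\\
&+\sqrt{2\gamma}\Big(Z_{n+1}-\frac\gamma2H_\gamma Z_{n+1}+\frac{\gamma}{\sqrt{12}}H_\gamma Z'_{n+1}\Big),
\end{split}
\end{equation}
where the following coefficients are evaluated at $x=X_n$:
\begin{align*}
\nabla U_\gamma&=\frac{\nabla U}{(1+\gamma^{3/2}|\nabla U|^{3/2})^{2/3}},&
H_\gamma&=\frac{H}{1+\gamma|H|},\\
(H\nabla U)_\gamma&=\frac{H\nabla U}{1+\gamma|x||H||\nabla U|},&
(\nabla\Delta U)_\gamma&=\frac{\nabla\Delta U}{1+\gamma^{1/2}|x||\nabla\Delta U|}.
\end{align*}
Their main theorem gives $W_2(\pi_\gamma,\pi)=O(\gamma^{1+\beta/2})$ if $U$ is strongly convex and $\nabla^3U$ is locally $\beta$-H\"older continuous. Without convexity they obtain rate $1$ in total variation.

Those proofs compare the paths of the scheme with the paths of \eqref{sde}. Here we work with the equation for the invariant density. Let $[v]_b=v\min\{1,b/|v|\}$ denote the vector $v$ clipped at length $b$. We study the algorithms
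\begin{equation}\label{scheme}
X_{n+1}=X_n-[\gamma\nabla U(X_n)]_1+\sqrt{2\gamma}\,Z_{n+1}+\big[\Xi_\gamma(X_n,Z_{n+1},Z'_{n+1})\big]_\gamma ,
\end{equation}
in which the correction $\Xi_\gamma$ is a polynomial in the noise. The principal example is
\begin{equation}\label{third}
\Xi_\gamma(x,z,z')=-\sqrt{2\gamma}\Big(\frac\gamma4H+\frac{\gamma^2}{32}H^2\Big)z-\frac{\gamma^2}{12}\big(\nabla^3U[z,z]-\nabla^3U[z',z']\big),
\end{equation}
where $\nabla^3U[z,z]=(z\cdot\nabla)^2\nabla U$. It needs only directional derivatives of $\nabla U$ at $x$. We prove that it has rate $2+\beta/2$ in $W_2$. This is one full order more than in \cite{SZ}, under the hypotheses of that paper with convexity removed. The same proof gives schemes of every order and determines the rate of \eqref{hola}.

Section \ref{main} states the results, and Section \ref{related} compares them with the literature. The upper bounds are proved in Section \ref{upper}. Section \ref{lower} contains the lower bounds and an example. The algebraic part of the argument and two analytic lemmas are left to the appendices.

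We use the following notation. Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $V_a(x)=e^{a\langle x\rangle}$ for $a\in\R$. For a signed measure $\mu$, put $\mu(f)=\int f\,d\mu$ and $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$; the case $V=1$ is written $\|\mu\|_{TV}$. The Wasserstein distances of order $1$ and $2$ are $W_1$ and $W_2$. The semigroup of \eqref{sde} is $P_t$, and its generator is $\gen=\Delta-\nabla U\cdot\nabla$. The standard Gaussian density on $\R^d$ is $\varphi$, and $e^{t\Delta}f(x)=\E f(x+\sqrt{2t}Z)$. For an integer $l\ge0$ and $\beta\in[0,1]$, let $\mathcal C^{l,\beta}$ be the set of $f\in C^l(\R^d)$ such that, for some $L,\rho\ge0$,
\[
|\nabla^lf(x)-\nabla^lf(y)|\le L(1+|x|+|y|)^\rho|x-y|^\beta\qquad\text{for all }x\ne y .
\]
This set is an algebra, and the derivatives of order at most $l$ of its elements grow at most polynomially.

\section{Main results}\label{main}

We work under two assumptions.
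\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{h1} $|\nabla U(x)|\to\infty$ as $|x|\to\infty$, and $\displaystyle\liminf_{|x|\to\infty}\frac{x\cdot\nabla U(x)}{|x||\nabla U(x)|}>0$.
\item\label{h2} $U\in\mathcal C^{m,\beta}$ for an integer $m\ge3$ and some $\beta\in[0,1]$. We write $s=m+\beta$.
\end{enumerate}
For $m=3$ and $\beta>0$ these are the first two hypotheses of \cite{SZ}. The third hypothesis there, strong convexity, is not used. For $\beta=0$, \ref{h2} only asks that $\nabla^mU$ be continuous with polynomial growth.

\begin{remark}
Constants $C,c>0$ may change from line to line. They may depend on $U$, $d$, the scheme and fixed parameters such as $a$, but not on $\gamma$, $n$ or $x$. The Markov kernel of the algorithm under discussion is denoted by $R_\gamma$. For small $\gamma$ it has a unique invariant probability measure $\pi_\gamma$, by Proposition \ref{ergodic} below.
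\end{remark}

\begin{theorem}\label{thm1}
Assume \ref{h1} and \ref{h2} with $m=3$, and consider \eqref{scheme} with the correction \eqref{third}. For every $a>0$ there are $C,\gamma_0>0$ and $\lambda\in(0,1)$ such that, for all $\gamma\le\gamma_0$, $x\in\R^d$ and $n\ge0$,
\[
W_2^2(\delta_xR_\gamma^n,\pi)\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{4+\beta}\big),\qquad
\|\delta_xR_\gamma^n-\pi\|_{V_a}\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{(3+\beta)/2}\big).
\]
Moreover, $W_2(\pi_\gamma,\pi)\le C\gamma^{2+\beta/2}$ and $\|\pi_\gamma-\pi\|_{V_a}\le C\gamma^{(3+\beta)/2}$.
\end{theorem}

The corresponding terms in Theorems 1 and 2 of \cite{SZ} are $\gamma^{2+\beta}$ for $W_2^2$ and $\gamma$ for the weighted total variation. The next result concerns their algorithm without any modification.

\begin{theorem}\label{thm2}
Assume \ref{h1} and \ref{h2} with $m=3$ and $\beta=0$, and consider \eqref{hola}. For every $a>0$ there are $C,\gamma_0>0$ and $\lambda\in(0,1)$ such that, for all $\gamma\le\gamma_0$, $x\in\R^d$ and $n\ge0$,
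\[
W_2^2(\delta_xR_\gamma^n,\pi)\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{3}\big),\qquad
\|\delta_xR_\gamma^n-\pi\|_{V_a}\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{3/2}\big).
\]
Moreover, $W_2(\pi_\gamma,\pi)+\|\pi_\gamma-\pi\|_{V_a}\le C\gamma^{3/2}$.
\end{theorem}

Theorem \ref{thm1} is a special case of a result for the following class of corrections.

\begin{definition}
A correction is \emph{admissible} if it is a finite sum $\Xi_\gamma=\sum_{n\ge2}\gamma^{(n+1)/2}F_n(x,z,z')$ of the following kind. Each component of $F_n$ is a polynomial in $(z,z')$ whose monomials have degrees in $\{n-1,n-3,\dots\}$. Its coefficients are polynomials in the partial derivatives of $U$ at $x$ of orders $1,\dots,\min\{n,m\}$.
\end{definition}

Given such a correction, put $\Theta=-\gamma\nabla U+\Xi_\gamma$ and, for $N\ge1$,
\begin{equation}\label{symbol}
S_N(x,\theta)=\sum_{l<N}\frac1{l!}\,\E\Big[\big(\theta\cdot\Theta(x,Z+\sqrt{2\gamma}\,\theta,Z')\big)^l\Big].
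\end{equation}
This is a polynomial in $\theta$ and $\sqrt\gamma$.

\begin{remark}\label{structure}
Only integer powers of $\gamma$ occur in \eqref{symbol}. More precisely, $S_N$ is a finite sum
\begin{equation}\label{expansion}
S_N(x,\theta)=\sum_{j\ge0}\gamma^j\sum_{|\alpha|\le j}M_{j,\alpha}(x)\theta^\alpha ,
\end{equation}
where $M_{j,\alpha}\in\mathcal C^{l,\beta}$ for some $l\le m$ with $l+\beta\ge s-2j+|\alpha|$. The coefficient of $\gamma^j$ is the same for all $N>j$, and we denote it by $A_j(x,\theta)$. One has $A_0=1$ and $A_1=-\theta\cdot\nabla U$.
\end{remark}
\begin{proof} This is shown in Appendix \ref{appA}. \end{proof}

We also write $A_j$ for the differential operator obtained by replacing $\theta^\alpha$ with $\partial^\alpha$.

\begin{definition}
An admissible correction has \emph{order} $k\ge1$ if
\begin{equation}\label{order}
\pi(A_j\Phi)=\frac{(-1)^j}{j!}\,\pi(\Delta^j\Phi)\qquad\text{for all }j\le k\text{ and }\Phi\in C_c^\infty(\R^d).
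\end{equation}
\end{definition}

\begin{prop}\label{exist}
Assume \ref{h1} and \ref{h2}.
\begin{enumerate}[label=(\roman*)]
\item For each $k\le m$, an explicit recursion gives an admissible correction of order $k$ which involves only $\nabla U,\dots,\nabla^kU$.
\item The correction \eqref{third} has order $3$.
\item The untamed correction of HOLA,
\begin{equation}\label{second}
\Xi_\gamma=\sqrt{2\gamma}\,\gamma H\Big(-\frac z2+\frac{z'}{\sqrt{12}}\Big)+\frac{\gamma^2}2(H\nabla U-\nabla\Delta U),
\end{equation}
has order $2$.
\end{enumerate}
\end{prop}
\begin{proof} This is shown in Appendix \ref{appA}. \end{proof}

\begin{theorem}\label{thm3}
Assume \ref{h1} and \ref{h2}, and consider \eqref{scheme} with an admissible correction of order $k$. For every $a>0$ there are $C,\gamma_0>0$ and $\lambda\in(0,1)$ such that, for all $\gamma\le\gamma_0$, $x\in\R^d$ and $n\ge0$,
\begin{align*}
W_2^2(\delta_xR_\gamma^n,\pi)&\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{\min\{s+1,\,2k\}}\big),\\
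\|\delta_xR_\gamma^n-\pi\|_{V_a}&\le C\big(\lambda^{n\gamma}V_a(x)+\gamma^{\min\{s/2,\,k\}}\big).
\end{align*}
The same bounds hold for $\pi_\gamma$, without the terms $\lambda^{n\gamma}V_a(x)$. In particular, the choice $k=m$ gives rate $(s+1)/2$ in $W_2$ and rate $s/2$ in total variation.
\end{theorem}

Applied to \eqref{second}, this shows that HOLA reaches rate $2$ in $W_2$, even for $\beta=0$, once its taming is replaced by clipping. The rates obtained for $k=m$ and for the two versions of HOLA are sharp.

\begin{theorem}\label{thm4}
Let $d=1$.
\begin{enumerate}[label=(\roman*)]
\item For every $m\ge3$ and $\beta\in(0,1)$, there is a strongly convex $U$ with Lipschitz gradient which satisfies \ref{h1} and \ref{h2} and has the following property. For every admissible correction of order $k\ge s/2$, and all small $\gamma$,
\[
W_1(\pi_\gamma,\pi)\ge c\gamma^{(s+1)/2},\qquad\|\pi_\gamma-\pi\|_{TV}\ge c\gamma^{s/2}.
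\]
\item Let $U(x)=x^2/2$ and $a>0$. For small $\gamma$, both $W_2(\pi_\gamma,\pi)$ and $\|\pi_\gamma-\pi\|_{V_a}$ are at least $c\gamma^{3/2}$ for \eqref{hola}, and at least $c\gamma^2$ for \eqref{scheme} with the correction \eqref{second}.
\end{enumerate}
\end{theorem}

\begin{remark}
If $s$ is an integer, part (i) can be applied with smoothness slightly larger than $s$. Hence the exponents in Theorem \ref{thm1}, and those in Theorem \ref{thm3} with $k=m$, cannot be increased for $\beta\in\{0,1\}$ either.
\end{remark}

\section{Related work and discussion}\label{related}

{\bf Rate of convergence.} The closest work after \cite{SZ} is that of Neufeld and Zhang \cite{NZ}. For a differently tamed HOLA, under convexity at infinity, they prove rate $1+\beta/2$ in $W_1$ and rate $1/2+\beta/4$ in $W_2$. For potentials whose first three derivatives are globally Lipschitz, Runge--Kutta schemes have rate $3/2$ in $W_2$. This is due to Li, Wu, Mackey and Erdogdu \cite{LWME} under strong convexity, and to Yang and Wang \cite{YW} under dissipativity and a log-Sobolev inequality. The assumptions of \cite{YW} imply \ref{h1} and \ref{h2} with $m=3$ and $\beta=1$, and Theorem \ref{thm1} then gives rate $5/2$. Chen, Chewi, Lu and Zhang \cite{CCLZ} prove rate $3/2$ for Heun's method when $U$ is strongly convex with Lipschitz gradient. They also use oscillatory targets for a matching lower bound, as we do in Theorem \ref{thm4}(i). We know of no earlier Wasserstein or total variation rate above $3/2$ for an explicit unadjusted discretization of \eqref{sde} under the hypotheses of Theorem \ref{thm1}.

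\medskip\noindent
{\bf Higher order schemes.} It is well known that the order for the invariant measure can exceed the finite-time order; see Leimkuhler and Matthews \cite{LM}. Abdulle, Vilmart and Zygalakis \cite{AVZ} gave order conditions and schemes of every order for smooth potentials and test functions; see also \cite{LV}. Our conditions \eqref{order} are a form of theirs in which the heat semigroup is factored out. Their construction integrates by parts so as to modify the drift, which places further derivatives on $U$. We modify the noise, in the manner of a Cornish--Fisher expansion, and reach order $k$ with $k$ derivatives. The guiding identity is
\[
\int e^{\theta\cdot x}\,\Big(e^{\gamma|\theta|^2}\frac{\hat\pi(x+\gamma\theta)}{\hat\pi(x)}\Big)\,\pi(dx)=\int e^{\theta\cdot x}\,\pi(dx).
\]
It says that $\pi$ would be exactly invariant if the expression in parentheses were the moment generating function of the increment. The corresponding cumulants are $-\gamma\nabla U$, $2\gamma I-\gamma^2H$ and $-\gamma^j\nabla^jU$ for $j\ge3$. The correction \eqref{third} matches them through order $\gamma^3$.

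\medskip\noindent
{\bf Tamed coefficients.} The taming in \eqref{hola} changes the drift by $O(\gamma^{3/2})$ even on compact sets. Theorems \ref{thm2}--\ref{thm4} show that this, rather than the H\"older exponent, limits the rate of HOLA. The clipping in \eqref{scheme} is active with probability smaller than any power of $\gamma$. Its two levels may be multiplied by fixed positive constants without affecting the results.

\medskip\noindent
{\bf Method of proof.} Poisson equations are a standard tool for the bias of ergodic schemes \cite{MST}, and they underlie the recent Wasserstein bounds in \cite{PW,CCLZ}. Xin and Zhang \cite{XZ} combine a Poisson equation with Peyre's inequality \cite{Peyre} to obtain a nearly first order bound for a strongly convex target, and our last step uses the same combination. We first prove an energy estimate with exponential weights of Agmon type. We then improve it twice by duality, as in the Aubin--Nitsche argument for finite elements \cite{Ciarlet}. The ideas of discarding trajectories that leave a large ball and of inheriting ergodicity from the diffusion go back to \cite{MT} and \cite{MSH}, respectively.

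\medskip\noindent
{\bf Computational complexity and limitations.} For a fixed target and starting point, Theorem \ref{thm1} gives $W_2$ accuracy $\epsilon$ after $O(\epsilon^{-2/(4+\beta)}\log(1/\epsilon))$ steps, against $O(\epsilon^{-2/(2+\beta)}\log(1/\epsilon))$ in \cite{SZ}. Our constants are not explicit in $d$, so we do not improve the dimension dependence in \cite[Theorem 3]{SZ} or in \cite{YW,CCLZ}. We also require $\gamma\le\gamma_0$, whereas Theorems 1 and 2 of \cite{SZ} are stated for $\gamma<1$. Theorem \ref{thm4} concerns the schemes considered here, and is not a lower bound for all samplers. For strongly convex potentials with globally Lipschitz derivatives, dynamics with auxiliary variables attain rate $3$ or more \cite{Scott,Dang}. Under global smoothness, samplers with rejection steps have a cost polylogarithmic in $1/\epsilon$ \cite{CCDR}.

\section{Upper bounds}\label{upper}

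Throughout this section \ref{h1} and \ref{h2} hold, $\gamma$ is sufficiently small, and $R=R_\gamma$. We put
\[
h=\sqrt{2\gamma},\qquad r=\log^2(1/h),\qquad D=\{x:|x|\le r\},
\]
and write $2D$, $3D$ for the dilates of $D$. The symbol $O(h^\infty)$ denotes a quantity which is $O(h^N)$ for every $N$. Thus $e^{-cr}=O(h^\infty)$, while $h^cr^C\to0$.

Two cases are treated together.
\begin{itemize}
\item For \eqref{scheme} with a correction of order $k$, we set $p=2k$ and $\Theta=-\gamma\nabla U+\Xi_\gamma$.
\item For \eqref{hola}, we set $s=3$, $k=2$ and $p=3$, and define $\Theta$ by $X_1=x+hZ+\Theta(x,Z,Z')$. Then $\Theta=-\gamma\nabla U+\Xi_\gamma+\Upsilon$, with $\Xi_\gamma$ given by \eqref{second}. By the form of the taming factors, $\Upsilon$ is affine in $(z,z')$ with coefficients bounded by $Ch^5\langle x\rangle^C$.
\end{itemize}
In both cases $X_1=x+hZ+\Theta(x,Z,Z')$ whenever $X_0=x\in D$ and $|Z|,|Z'|\le2r$, because the clipping is then inactive. Define
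\[
\varepsilon_i=h^{\min\{s+i,\,p\}},\qquad\text{so that}\quad h\varepsilon_{i-1}\le\varepsilon_i .
\]
The aim is to show that $\|\pi_\gamma-\pi\|_{V_a}\le C\varepsilon_0$ and $W_2(\pi_\gamma,\pi)\le C\varepsilon_1$. We use the norms
\[
\|f\|_a=\|V_af\|_{L^2(\pi)},\qquad\|f\|_{i,a}=\sum_{l\le i}\|\nabla^lf\|_a\qquad(a\in\R).
\]

\subsection{Moment bounds}

By \ref{h1}, $x\cdot\nabla U(x)/|x|\to\infty$. Hence $\pi(V_a)<\infty$ for every $a$, and $-\gen V_1/V_1\to\infty$ at infinity. We use two published results. First, under \ref{h1} and a polynomial local Lipschitz bound on $\nabla U$, \cite[Proposition 1]{tula} gives, for every $a>0$, constants $C_a>0$ and $\rho_a\in(0,1)$ such that
\begin{equation}\label{sdeerg}
\|\delta_xP_t-\pi\|_{V_a}\le C_a\rho_a^tV_a(x).
\end{equation}
Second, by \cite[Theorem 1.4]{BBCG}, the Lyapunov condition $\gen V_1\le-V_1+C\one_{\{|x|\le M\}}$ implies the Poincar\'e inequality
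\begin{equation}\label{poincare}
\|v-\pi(v)\|_0\le C\|\nabla v\|_0 .
\end{equation}
For $v\in C_c^\infty$ one also has $\pi(-v^2\gen V_1/V_1)=\pi(\nabla(v^2/V_1)\cdot\nabla V_1)\le\|\nabla v\|_0^2$. So for each $\epsilon>0$ there are $C_\epsilon$ and $M_\epsilon$ with
\begin{equation}\label{compact}
\|v\|_0^2\le\epsilon\|\nabla v\|_0^2+C_\epsilon\|\one_{\{|x|\le M_\epsilon\}}v\|_0^2 .
\end{equation}
By density, this holds on $H^1(\pi)=\{v:\|v\|_{1,0}<\infty\}$.

\begin{prop}\label{moments}
For every $a>0$ there is $b_a$ such that $R^nV_a\le e^{-n\gamma}V_a+b_a$ for all $n$ and all small $\gamma$.
\end{prop}
\begin{proof}
Both algorithms have the form $X_1=y+h\Sigma(x)\zeta+v$, where $\zeta=(Z,Z')$, $|\Sigma(x)|\le2$, $|v|\le C\gamma$ and
\[
y=x-u\frac{\nabla U(x)}{|\nabla U(x)|},\qquad\tfrac12\min\{\gamma|\nabla U(x)|,1\}\le u\le\min\{\gamma|\nabla U(x)|,1\}.
\]
Since $\log V_a$ is $a$-Lipschitz and $|\nabla^2V_a|\le(a+a^2)V_a$, Taylor's formula gives $RV_a(x)\le e^{C_1\gamma}V_a(y)$.

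By \ref{h1}, there is $\kappa>0$ such that, for large $|x|$,
\[
|y|^2\le|x|^2-2\kappa u|x|+u^2\le|x|^2-\kappa u|x|,\qquad\text{and so}\qquad\langle y\rangle\le\langle x\rangle-\kappa u/3 .
\]
Let $C_2=6(C_1+1)/(a\kappa)$ and $\gamma\le1/C_2$. Outside a fixed ball we have $|\nabla U|\ge C_2$, hence $u\ge C_2\gamma/2$ and $RV_a\le e^{-\gamma}V_a$. Inside that ball $u\le C\gamma$. Therefore $RV_a\le e^{-\gamma}V_a+C\gamma$ everywhere, and the claim follows by iteration.
\end{proof}

\subsection{Transition density and ergodicity}

For smooth $\phi$ with bounded derivatives, define
\[
T_N\phi(x)=\sum_{l<N}\frac1{l!}\,\E\Big[\nabla^l\phi(x+hZ)\big[\Theta(x,Z,Z')^{\otimes l}\big]\Big].
\]
Put $\eta=\Theta/h$. Integration by parts gives $T_N\phi(x)=\int\phi(x+hz)Q_N(x,z)\varphi(z)\,dz$, where
\begin{equation}\label{QN}
Q_N(x,z)\varphi(z)=\sum_{l<N}\frac{(-1)^l}{l!}\dv_z^l\Big(\varphi(z)\,\E\big[\eta(x,z,Z')^{\otimes l}\big]\Big).
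\end{equation}
Thus $Q_N-1$ is a polynomial in $z$ with coefficients bounded by $Ch\langle x\rangle^C$. We also have
\begin{equation}\label{TN}
T_N\phi(x)=S_N(x,\nabla)e^{\gamma\Delta}\phi(x).
\end{equation}
Indeed, $\E[e^{h\theta\cdot Z}f(Z)]=e^{\gamma\theta\cdot\theta}\E f(Z+h\theta)$ for polynomials $f$ and $\theta\in\mathbb C^d$. This proves \eqref{TN} for exponentials, and Fourier inversion extends it to $\phi\in C_c^\infty$.

\begin{lemma}\label{density}
For $x\in D$ there is a function $q(x,\cdot)\ge0$, vanishing for $|y-x|>hr$, such that $q(x,y)\,dy\le R(x,dy)$ and $\int q(x,y)\,dy=1-O(h^\infty)$. Uniformly in $x\in D$ and $y=x+hz$ with $|z|\le r$, one has, for every $N$,
\begin{align}
h^dq(x,y)/\varphi(z)&=Q_N(x,z)+O(h^{N-1}),\label{edge}\\
h^dq(x,y)/\varphi(z)&=1-\tfrac h2\nabla U(x)\cdot z+O(h^{3/2})\in[\tfrac12,2],\label{first}\\
\hat\pi(x)q(x,y)&=\big(1+O(h^{5/2})\big)\,\hat\pi(y)q(y,x)\qquad\text{if also }y\in D.\label{balance}
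\end{align}
\end{lemma}
\begin{proof} This is shown in Appendix \ref{appB}. \end{proof}

\begin{prop}\label{ergodic}
Let $a>0$. For small $\gamma$, the kernel $R$ has a unique invariant probability measure $\pi_\gamma$. It satisfies $\pi_\gamma(V_a)\le b_a$ and $\|\delta_xR^n-\pi_\gamma\|_{V_a}\le C\lambda^{n\gamma}V_a(x)$, with $\lambda\in(0,1)$ independent of $\gamma$.
\end{prop}
\begin{proof}
Let $\mathsf H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ be the squared Hellinger distance. For $x\in D$, let $G_x$ be the Gaussian law with mean $x-\gamma\nabla U(x)$ and covariance $2\gamma I$. Its density also satisfies \eqref{first}, so $\mathsf H^2(\delta_xR,G_x)\le Ch^3$. By Girsanov's theorem,
\[
\mathsf H^2(G_x,\delta_xP_\gamma)\le\mathrm{KL}(G_x|\delta_xP_\gamma)\le\frac14\int_0^\gamma\E\big|\nabla U(x-t\nabla U(x)+\sqrt2w_t)-\nabla U(x)\big|^2dt\le Ch^3 .
\]
Hence $\mathsf H^2(\delta_xR,\delta_xP_\gamma)\le Ch^3$ on $D$.

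Choose $t_0$ with $e^{-t_0}\le1/4$ and $C_a\rho_a^{t_0}\le1/4$, and let $n_0=\lceil t_0/\gamma\rceil$. Consider the chain which uses $R$ on $D$ and $P_\gamma$ outside $D$. Integrating one step at a time, the Hellinger affinity between its path law over $n_0$ steps and that of the $P_\gamma$-chain is at least $(1-Ch^3)^{n_0}$, which tends to $1$. This chain can be coupled to agree with the $R$-chain until it leaves $D$. By Proposition \ref{moments}, the exit occurs by time $n_0$ with probability at most $(n_0+1)e^{-ar}(V_a(x)+b_a)$. Thus $\|\delta_xR^{n_0}-\delta_xP_{n_0\gamma}\|_{TV}\to0$ as $\gamma\to0$, uniformly on compact sets. The same holds in the $V_a$-norm, since
\begin{equation}\label{cs}
\|\mu-\mu'\|_{V_a}^2\le\|\mu-\mu'\|_{TV}\,(\mu+\mu')(V_{2a}).
\end{equation}

It follows that, for small $\gamma$ and all $x$,
\[
\|\delta_xR^{n_0}-\pi\|_{V_a}\le\tfrac12V_a(x).
\]
Indeed, this follows from Proposition \ref{moments} when $V_a(x)\ge4(b_a+\pi(V_a))$, and from \eqref{sdeerg} and the preceding paragraph otherwise. Integrating against a signed measure $\mu$ of total mass zero gives $\|\mu R^{n_0}\|_{V_a}\le\frac12\|\mu\|_{V_a}$. So $R^{n_0}$ has a unique fixed point $\pi_\gamma$ among probability measures integrating $V_a$. As $\pi_\gamma R$ is also a fixed point, $\pi_\gamma$ is invariant for $R$. The two bounds follow from the contraction and Proposition \ref{moments}. Convergence from every starting point gives uniqueness among all probability measures.
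\end{proof}

\subsection{One-step estimates}

Define the sub-Markov kernel $K\le R$, its defect of invariance $\Lambda$, and its consistency error $E$ by
\[
K\phi(x)=\one_D(x)\int_Dq(x,y)\phi(y)\,dy,\qquad\Lambda(\phi)=\pi(K\phi-\one_D\phi),\qquad E=K-I-\gamma\gen .
\]
Let $\chi=\chi_0(\cdot/r)$, where $0\le\chi_0\le1$ is smooth, equals $1$ on the unit ball, and has compact support in $\{|x|<2\}$.

We record some elementary bounds, for fixed $a\in\R$. If $M$ has polynomial growth, then
\begin{equation}\label{weights}
\|Mf\|_{a-1}\le C\|f\|_a,\qquad\|\one_{\{|x|>r/2\}}f\|_{a-1}\le e^{-r/2}\|f\|_a .
\end{equation}
Since $|\nabla U|\le Cr^C$ on $3D$, for small $h$ we have
\begin{equation}\label{slow}
V_a(x)\hat\pi(x)\le e^{|x-y|/h}\,V_a(y)\hat\pi(y)\qquad(x,y\in3D).
\end{equation}
If $f$ is supported in $2D$, this gives $\|\one_{2D}f(\cdot+hz)\|_a\le e^{|z|}\|f\|_a$. Apply Minkowski's inequality, placing up to $i$ derivatives on $f$ and the others on the heat kernel. For $0<t\le\gamma$ we obtain
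\begin{equation}\label{heat}
\|\one_{2D}\partial^\alpha e^{t\Delta}f\|_a\le Ct^{-(|\alpha|-i)_+/2}\|f\|_{i,a},\qquad\|\one_{2D}(e^{t\Delta}f-f)\|_a\le Ch\|f\|_{1,a}.
\end{equation}
In the same way, for smooth $\phi$ supported in $2D$,
\begin{equation}\label{KT}
\|K\phi-\one_{2D}T_N\phi\|_{a-1}+\|K\phi-\chi T_N\phi\|_{a-1}\le Ch^{N-1}\|\phi\|_a .
\end{equation}
To see this on $\{|x|\le r/2\}$, use \eqref{edge} for $|z|\le r$ and the Gaussian tail for $|z|>r$. On the complement, use \eqref{weights} and the fact that $K$ and $\one_{2D}T_N$ are bounded in $\|\cdot\|_a$ on such functions, uniformly in $h$.

In the case of \eqref{hola}, let $T_N'$ be the part of $T_N$ containing at least one factor $\Upsilon$. In $\theta\cdot\Upsilon(x,z+h\theta,z')$, the coefficient of $\theta^\alpha$ carries a factor $h^{|\alpha|+4}$. In the other factors of \eqref{symbol} it carries at least $h^{|\alpha|}$. So the symbol of $T_N'$ is a finite sum of terms $O(h^{|\alpha|+4}\langle x\rangle^C)\theta^\alpha$ with $|\alpha|\ge1$. By \eqref{TN} and \eqref{heat},
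\begin{equation}\label{taming}
\|\one_{2D}T_N'\phi\|_{a-1}\le Ch^{4+\min\{i,1\}}\|\phi\|_{i,a}.
\end{equation}
This is within the bounds claimed in Lemmas \ref{defect} and \ref{consistency} below. We therefore omit $T_N'$ in their proofs and use \eqref{expansion} in both cases.

The next lemma allows the smoothness of $U$ to be added to that of the test function.

\begin{lemma}\label{smoothing}
Let $M\in\mathcal C^{l,\beta}$ with $l\le m$, and let $a\ge0$. For smooth $\phi$ supported in $2D$, integers $i\ge0$ and $0<t\le\gamma$,
\[
|\pi(\chi M\,\partial^\alpha e^{t\Delta}\phi)|\le Ct^{-(|\alpha|-l-\beta-i)_+/2}\|\phi\|_{i,-a}.
\]
\end{lemma}
\begin{proof}
Put $F=\chi M\hat\pi$, and split $\alpha=\alpha'+\alpha''$ with $|\alpha'|=\min\{i,|\alpha|\}$. Up to sign, the quantity to be bounded is $\int\partial^{\alpha'}\phi\;\partial^{\alpha''}e^{t\Delta}F\,dy$. By \ref{h2} and \eqref{slow}, for $y\in2D$, $x\in\R^d$ and $j\le l$,
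\begin{align*}
|\nabla^jF(x)|&\le CV_1(y)\hat\pi(y)e^{|x-y|/h},\\
|\nabla^lF(x)-\nabla^lF(y)|&\le CV_1(y)\hat\pi(y)e^{|x-y|/h}|x-y|^\beta .
\end{align*}
For $|x-y|\ge1$ the second bound follows from the first, and otherwise the segment $[x,y]$ lies in $3D$.

If $|\alpha''|\le l$, place all the derivatives $\partial^{\alpha''}$ on $F$. If not, place $l$ of them on $F$ and the rest on the heat kernel. The differentiated kernel has integral zero, so the value at $y$ of the derivative of $F$ may be subtracted. In either case,
\[
|\partial^{\alpha''}e^{t\Delta}F(y)|\le Ct^{-(|\alpha''|-l-\beta)_+/2}V_1(y)\hat\pi(y)\qquad(y\in2D).
\]
Finally, $\pi(V_1|\partial^{\alpha'}\phi|)\le\|1\|_{a+1}\|\phi\|_{i,-a}$.
\end{proof}

\begin{lemma}\label{defect}
For $a\ge0$ and $i\in\{0,1,2,3\}$, one has $|\Lambda(\phi)|\le Ch^2\varepsilon_{i-2}\|\phi\|_{i,-a}$.
\end{lemma}
\begin{proof}
Note that $h^2\varepsilon_{i-2}=h^{\min\{s+i,\,p+2\}}$. Since $\Lambda(\phi)=\Lambda(\chi\phi)$, we may assume by density that $\phi$ is smooth and supported in $2D$. Let $N=2k+3$ and $\Phi=e^{\gamma\Delta}\phi$. Write $\approx$ for equality up to $O(h^{2k+2})\|\phi\|_{-a}$. By \eqref{KT} and \eqref{weights},
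\[
\Lambda(\phi)\approx\pi(\chi T_N\phi)-\pi(\chi\phi).
\]
Expand $T_N$ by \eqref{TN} and \eqref{expansion}. By Lemma \ref{smoothing}, a term with $j\ge k+1$ contributes at most
\[
Ch^{2j-(2j-s-i)_+}\|\phi\|_{i,-a}\le Ch^{\min\{s+i,\,2k+2\}}\|\phi\|_{i,-a}.
\]

For $j\le k$, apply \eqref{order} to $\chi\Phi$. The terms in which a derivative falls on $\chi$ are supported in $2D\setminus D$. By \eqref{weights} and \eqref{heat}, they are $O(h^\infty)\|\phi\|_{-a}$. Therefore
\begin{align*}
\sum_{j\le k}\gamma^j\pi(\chi A_j\Phi)-\pi(\chi\phi)
&\approx\pi\Big(\chi\Big[\sum_{j\le k}\frac{(-\gamma\Delta)^j}{j!}e^{\gamma\Delta}\phi-\phi\Big]\Big)\\
&=\frac{(-1)^k}{k!}\int_0^\gamma t^k\,\pi\big(\chi\Delta^{k+1}e^{t\Delta}\phi\big)\,dt .
\end{align*}
The equality holds because the derivative of $\sum_{j\le k}(-t\Delta)^je^{t\Delta}/j!$ in $t$ telescopes. By Lemma \ref{smoothing} with $M=1$ and $l=m$, the last expression is bounded by
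\[
C\int_0^\gamma t^{k-(2k+2-s-i)_+/2}\,dt\;\|\phi\|_{i,-a}\le Ch^{\min\{s+i,\,2k+2\}}\|\phi\|_{i,-a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{consistency}
Let $a\ge0$, let $i\in\{2,3\}$, and let $u$ be smooth and supported in $2D$. Then
\[
\|E\phi\|_{-a-2}\le Ch^i\|\phi\|_{i,-a},\qquad|\pi(uE\phi)|\le Ch^3\|u\|_{1,a+2}\|\phi\|_{2,-a}.
\]
\end{lemma}
\begin{proof}
We have $K((1-\chi)\phi)=0$, so \eqref{weights} gives $\|E((1-\chi)\phi)\|_{-a-2}=O(h^\infty)\|\phi\|_{2,-a}$. We may thus again take $\phi$ smooth and supported in $2D$. Put $v_t=e^{t\Delta}\nabla\phi-\nabla\phi$. Since $e^{\gamma\Delta}\phi-\phi-\gamma\Delta\phi=\int_0^\gamma\dv v_t\,dt$, we have
\[
E\phi=\one_{2D}\int_0^\gamma\dv v_t\,dt+\varrho,
\]
where
\[
\varrho=(K\phi-\one_{2D}T_4\phi)-\one_{2D}\,\gamma\nabla U\cdot v_\gamma+\one_{2D}\sum_{j\ge2}\gamma^j\sum_{|\alpha|\le j}M_{j,\alpha}\partial^\alpha e^{\gamma\Delta}\phi .
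\]
By \eqref{KT} and \eqref{heat}, $\|\varrho\|_{-a-1}\le Ch^3\|\phi\|_{2,-a}$; here the $j$-th term of the sum is of order $h^{2j-(j-2)}\le h^4$. Also by \eqref{heat},
\[
\|\one_{2D}\dv v_t\|_{-a}\le Ch^{i-2}\|\phi\|_{i,-a},\qquad\|\one_{2D}v_t\|_{-a}\le Ch\|\phi\|_{2,-a}.
\]
The first of these bounds proves the first claim. The second proves the other claim, since $\pi(u\dv v_t)=-\pi((\nabla u-u\nabla U)\cdot v_t)$.
\end{proof}

\begin{lemma}\label{poisson}
Let $\psi\in L^2(\pi)$ and $\bar\psi=\psi-\pi(\psi)$. The equation $-\gen\phi=\bar\psi$ has a solution such that $\|\phi\|_{2,-a-2}\le C\|\psi\|_{-a}$ for every $a\ge0$. If $\psi\in H^1(\pi)$, then also $\|\phi\|_{3,-4}\le C\|\nabla\psi\|_0$.
\end{lemma}
\begin{proof} This is shown in Appendix \ref{appC}. \end{proof}

\subsection{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

The tails of $\pi_\gamma$ may be much heavier than those of $\pi$, so its density need not belong to $L^2(\pi)$. We replace it by the sub-probability measure
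\[
\nu=\delta\sum_{n\ge0}(1+\delta)^{-n-1}(\one_D\pi)K^n,\qquad\delta=h^{2p+2}.
\]
This measure is carried by $D$ and satisfies $(1+\delta)\nu=\delta\one_D\pi+\nu K$. As $q$ is bounded, $\nu$ has a bounded density with respect to $\pi$. Write $\nu=(\one_D+g)\pi$. Then $g$ is bounded, vanishes outside $D$, and satisfies
\begin{equation}\label{equation}
\pi\big(g\,(1+\delta-K)\phi\big)=\Lambda(\phi)\qquad\text{for all }\phi\in L^2_{\mathrm{loc}}.
\end{equation}

\begin{lemma}\label{surrogate}
For every $a>0$, $\|\nu-\pi_\gamma\|_{V_a}\le Ch^{2p}$. Moreover, $1-\nu(1)$ and $\pi(g)$ are $O(h^\infty)$.
\end{lemma}
\begin{proof}
The probability measure $\nu^*=\delta\sum_n(1+\delta)^{-n-1}\pi R^n$ dominates $\nu$. By Proposition \ref{ergodic},
\[
\|\nu^*-\pi_\gamma\|_{V_a}\le C\delta/(1-\lambda^\gamma)\le Ch^{2p}.
\]
Next, $1-K1\le O(h^\infty)V_1$ on $\R^d$. This follows from Lemma \ref{density} for $|x|\le r/2$, and from $V_1\ge e^{r/2}$ elsewhere. By Proposition \ref{moments},
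\[
1-(\one_D\pi)K^n1\le\pi(D^c)+\sum_{l<n}\pi R^l(1-K1)\le(n+1)\,O(h^\infty).
\]
Summation gives $\|\nu^*-\nu\|_{TV}=1-\nu(1)\le O(h^\infty)/\delta=O(h^\infty)$. Now use \eqref{cs} and $\pi(g)=\nu(1)-\pi(D)$.
\end{proof}

\begin{lemma}\label{energy}
For every $a\ge0$ one can write $g=g_0+g_1$, where $g_1$ is smooth and supported in $2D$, and
\[
\|g_0\|_a\le Ch\varepsilon_{-1},\qquad\|g_1\|_{1,a}\le C\varepsilon_{-1}.
\]
\end{lemma}
\begin{proof}
For bounded $u$ vanishing outside $D$, set
\[
\mathcal E(u)=h^{-d-2}\iint_{|x-y|\le h}(u(x)-u(y))^2\hat\pi(x)\,dx\,dy,\qquad\mathcal N(u)^2=\mathcal E(u)+\|u\|_0^2 .
\]
Let $J$ be convolution with $h^{-d}\omega(\cdot/h)$, where $\omega$ is a smooth probability density supported in the unit ball. The Cauchy--Schwarz inequality and $\int\nabla\omega=0$ give
\begin{equation}\label{mollify}
\|u-Ju\|_0^2\le Ch^2\mathcal E(u),\qquad\|\nabla Ju\|_0^2\le C\mathcal E(u).
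\end{equation}
Apply \eqref{poincare} and \eqref{compact} to $Ju$. For each $\epsilon>0$ and small $h$, with new constants $C_\epsilon$ and $M_\epsilon$, we get
\begin{equation}\label{discrete}
\|u\|_0^2\le C\mathcal E(u)+C\pi(u)^2,\qquad\|u\|_0^2\le\epsilon\,\mathcal E(u)+C_\epsilon\|\one_{\{|x|\le M_\epsilon\}}u\|_0^2 .
\end{equation}

Now take $u=V_ag$, and $\phi=V_au$ in \eqref{equation}. The term containing $\delta$ is nonnegative, so
\begin{equation}\label{tested}
\|u\|_0^2-\iint_{D\times D}\hat\pi(x)q(x,y)\frac{V_a(y)}{V_a(x)}u(x)u(y)\,dx\,dy\le\Lambda(V_au).
\end{equation}
Split $u=(u-Ju)+Ju$, and use Lemma \ref{defect} with $i=0$ and $i=1$ for the two parts. Together with \eqref{mollify}, this gives
\[
|\Lambda(V_au)|\le Ch^2(h\varepsilon_{-2}+\varepsilon_{-1})\mathcal N(u)\le Ch^2\varepsilon_{-1}\mathcal N(u).
\]

To bound the left side of \eqref{tested}, define on $D\times D$ the symmetric function
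\[
\sigma(x,y)=\min\{\hat\pi(x)q(x,y),\ \hat\pi(y)q(y,x)\}.
\]
It satisfies $\int_D\sigma(x,y)\,dy\le\hat\pi(x)$ and $\int_D\sigma(x,y)|x-y|^2dy\le Ch^2\hat\pi(x)$. On the support of $q$ we have $V_a(y)/V_a(x)\le2$. By \eqref{balance}, replacing $\hat\pi(x)q(x,y)$ with $\sigma(x,y)$ in \eqref{tested} therefore costs at most $Ch^{5/2}\|u\|_0^2$. By symmetry, the ratio $V_a(y)/V_a(x)$ may then be replaced with $\cosh(a\langle y\rangle-a\langle x\rangle)$, which differs from $1$ by at most $a^2|x-y|^2$. Up to an error of at most $C(h^{5/2}+a^2h^2)\|u\|_0^2$, the left side of \eqref{tested} thus equals
\begin{equation}\label{form}
\frac12\iint_{D\times D}\sigma(x,y)(u(x)-u(y))^2dx\,dy+\int_Du(x)^2\Big(\hat\pi(x)-\int_D\sigma(x,y)\,dy\Big)dx .
\end{equation}
The last parenthesis is at least $\hat\pi(x)\int_{D^c}q(x,y)\,dy$. For $x\in D$ and $|x-y|\le h$, we have $q(x,y)\ge ch^{-d}$ by \eqref{first}, and $\hat\pi(x)$ is comparable to $\hat\pi(y)$ by \eqref{slow}. So the first term of \eqref{form} controls the part of $h^2\mathcal E(u)$ with both points in $D$, and the second controls the part with exactly one point in $D$. Hence \eqref{form} is at least $ch^2\mathcal E(u)$, and
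\begin{equation}\label{garding}
\mathcal E(u)\le C(h^{1/2}+a^2)\|u\|_0^2+C\varepsilon_{-1}\mathcal N(u).
\end{equation}

For $a=0$, combine \eqref{garding} with the first inequality in \eqref{discrete} and $\pi(g)=O(h^\infty)$. For small $h$ this gives $\mathcal N(g)\le C\varepsilon_{-1}$. For $a>0$, use the second inequality in \eqref{discrete} with $\epsilon$ small. It gives
\[
\mathcal N(u)^2\le C\|g\|_0^2+C\varepsilon_{-1}\mathcal N(u),
\]
and so $\mathcal N(u)\le C\varepsilon_{-1}$. By \eqref{mollify}, the functions $g_0=V_{-a}(u-Ju)$ and $g_1=V_{-a}Ju$ have the required properties.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{thm2} and \ref{thm3}.}
Let $\psi\in L^2(\pi)$, and let $\phi$ be given by Lemma \ref{poisson}. Since $-\gamma\gen=E+I-K$, equation \eqref{equation} yields
\begin{equation}\label{dual}
\gamma\,\pi(g\bar\psi)=\pi(gE\phi)+\Lambda(\phi)-\delta\pi(g\phi).
\end{equation}

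\emph{Total variation.} Fix $a\ge0$, and decompose $g$ by Lemma \ref{energy} with weight $a+4$. Apply the first bound of Lemma \ref{consistency}, with $i=2$, to the part $g_0$, and the second bound to the part $g_1$. This gives
\[
|\pi(gE\phi)|\le Ch^3\varepsilon_{-1}\|\phi\|_{2,-a-2}.
\]
Lemma \ref{defect} with $i=2$ gives $|\Lambda(\phi)|\le Ch^2\varepsilon_0\|\phi\|_{2,-a-2}$. Also $\delta|\pi(g\phi)|\le C\delta\|\phi\|_{-a-2}$. By \eqref{dual}, Lemma \ref{poisson} and $\pi(g)=O(h^\infty)$, we obtain $|\pi(g\psi)|\le C\varepsilon_0\|\psi\|_{-a}$. The choice $\psi=V_{2a}g$ shows that
\begin{equation}\label{L2}
\|g\|_a\le C\varepsilon_0\qquad\text{for every }a\ge0 .
\end{equation}
Thus $\|\nu-\pi\|_{V_a}\le\|g\|_a+\pi(V_a\one_{D^c})\le C\varepsilon_0$. By Lemma \ref{surrogate}, $\|\pi_\gamma-\pi\|_{V_a}\le C\varepsilon_0$.

\emph{Wasserstein distance.} Now let $\psi\in H^1(\pi)$. In \eqref{dual}, use Lemmas \ref{defect} and \ref{consistency} with $i=3$, and then \eqref{L2} and Lemma \ref{poisson}:
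\[
\gamma|\pi(g\bar\psi)|\le C\big(h^3\|g\|_6+h^2\varepsilon_1+\delta\big)\|\phi\|_{3,-4}\le Ch^2\varepsilon_1\|\nabla\psi\|_0 .
\]
Let $\bar\nu=\nu/\nu(1)$. By \eqref{poincare} and Lemma \ref{surrogate},
\[
|\bar\nu(\psi)-\pi(\psi)|=\frac{|\pi(g\bar\psi)-\pi(\one_{D^c}\bar\psi)|}{\nu(1)}\le C\varepsilon_1\|\nabla\psi\|_0 .
\]
Peyre's inequality \cite[Theorem 1]{Peyre} states that
\[
W_2(\bar\nu,\pi)\le2\sup\big\{|\bar\nu(\psi)-\pi(\psi)|:\ \|\nabla\psi\|_0\le1\big\}.
\]
By truncation and \eqref{poincare}, these test functions belong to $H^1(\pi)$. Hence $W_2(\bar\nu,\pi)\le C\varepsilon_1$.

For any probability measures $\mu,\mu'$ and $a>0$, \cite[Theorem 6.15]{Villani} gives
\begin{equation}\label{villani}
W_2^2(\mu,\mu')\le2\int|x|^2\,d|\mu-\mu'|\le C\|\mu-\mu'\|_{V_a}.
\end{equation}
With Lemma \ref{surrogate}, this yields $W_2(\pi_\gamma,\bar\nu)\le Ch^p\le C\varepsilon_1$. So $W_2(\pi_\gamma,\pi)\le C\varepsilon_1$. The bounds for $\delta_xR^n$ follow from Proposition \ref{ergodic}, \eqref{villani} and the triangle inequality. \qed

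\medskip\noindent\textbf{Proof of Theorem \ref{thm1}.}
By Proposition \ref{exist}(ii), Theorem \ref{thm3} applies with $k=3$ and $s=3+\beta$. \qed

\section{Lower bounds}\label{lower}

\subsection{Proof of Theorem \ref{thm4}}

(i) Let $f(x)=\sum_{j\ge1}2^{-js}\cos(2^jx)$. Its derivatives of order at most $m$ are bounded. Since $0<\beta<1$, we have $\sum_j2^{-j\beta}\min\{2,2^jt\}\le Ct^\beta$, so $f^{(m)}$ is $\beta$-H\"older continuous. For a small fixed $\epsilon>0$, the potential
\[
U(x)=x^2/2-\log(1+\epsilon f(x))
\]
satisfies $1/2\le U''\le2$, \ref{h1} and \ref{h2}.

Let $\phi(x)=e^{\mathrm i\theta x}$ with $\theta\in\{2,4,8,\dots\}$. The Fourier transform of $e^{-x^2/2}(1+\epsilon f)$ is a sum of positive Gaussian functions. Keeping only the one centred at $\theta$, we get
\[
\pi(\phi)\ge c_0\theta^{-s}.
\]
On the other hand, $|\pi(M\phi)|\le C\theta^{-l-\beta}$ for $M\in\mathcal C^{l,\beta}$ and $l\le m$. To see this, integrate by parts $l$ times and translate by half a period of $\phi$, noting that the $L^1$ modulus of continuity of $(M\hat\pi)^{(l)}$ is $O(t^\beta)$.

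Fix $u_0\ge1$. For small $\gamma$, choose $\theta$ as above with $u=\gamma\theta^2\in[u_0,4u_0)$. If $X_0\sim\pi$, the clipping is active with probability $O(h^\infty)$. Taylor's formula with $N=m+1$ and \eqref{TN} therefore give
\[
\pi(R_\gamma\phi)=e^{-u}\,\pi\big(S_N(\cdot,\mathrm i\theta)\phi\big)+O(h^{m+1}).
\]
By Remark \ref{structure}, the term of $S_N$ indexed by $(j,\alpha)$ contributes to the last integral at most
\[
C\gamma^j\theta^{|\alpha|}\theta^{-(s-2j+|\alpha|)}=Cu^j\theta^{-s}.
\]
Hence $|\pi(R_\gamma\phi)|\le C_1u^{C_1}e^{-u}\theta^{-s}+O(h^{m+1})$, where $C_1$ does not depend on $u_0$. Choose $u_0$ so that $C_1u^{C_1}e^{-u}\le c_0/2$ for $u\ge u_0$. As $s<m+1$, we obtain $|\pi(R_\gamma\phi)-\pi(\phi)|\ge ch^s$ for small $h$.

Let $\mu=\pi_\gamma-\pi$. The invariance of $\pi_\gamma$ gives
\[
(1-e^{-u})\mu(\phi)=\pi(R_\gamma\phi)-\pi(\phi)+\mu(R_\gamma\phi-e^{-u}\phi).
\]
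Since $e^{-u}\phi(x)=\E\phi(x+hZ)$, we have $|R_\gamma\phi-e^{-u}\phi|\le\theta\gamma(|U'|+1)\le ChV_1$. By Theorem \ref{thm3} and $2k\ge s$, the last term is $O(h^{s+1})$. Thus $|\mu(\phi)|\ge ch^s$. Both claims follow, because $|\phi|=1$ and $\phi$ is $\theta$-Lipschitz with $\theta\le C/h$.

\medskip
(ii) Let $\phi(x)=x^2$. For \eqref{hola}, the conditional variance of one step is $2\gamma-2\gamma^2+O(\gamma^3)$, and the conditional mean is
\[
(1-\gamma+\gamma^2/2)x+\tfrac23\gamma^{5/2}x|x|^{3/2}+O(\gamma^3\langle x\rangle^4).
\]
Consequently
\[
R_\gamma\phi-\phi=(2\gamma-2\gamma^2)(1-x^2)+\tfrac43\gamma^{5/2}|x|^{7/2}+O(\gamma^3\langle x\rangle^8).
\]
Integrating against $\pi_\gamma$ and using Theorem \ref{thm2}, we get
\[
\pi_\gamma(\phi)=1+\tfrac23\,\pi(|x|^{7/2})\,\gamma^{3/2}+O(\gamma^2).
\]
For \eqref{scheme} with \eqref{second}, the clipping changes $\pi_\gamma(R_\gamma\phi)$ by $O(h^\infty)$, by the moment bounds. Hence
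\[
\pi_\gamma(\phi)=\frac{2\gamma(1-\gamma+\gamma^2/3)}{1-(1-\gamma+\gamma^2/2)^2}+O(h^\infty)=1-\frac{\gamma^2}6+O(\gamma^3).
\]
In both cases, conclude with $W_2(\pi_\gamma,\pi)\ge|\pi_\gamma(\phi)^{1/2}-1|$ and $\phi\le CV_a$. \qed

\subsection{Example: a double well of limited smoothness}

For $\beta\in(0,1)$, consider
\[
U(x)=\frac{|x|^4}4-\frac{|x|^2}2+\sum_{i=1}^d|x_i|^{3+\beta}.
\]
Here $x\cdot\nabla U\ge|x|^4-|x|^2$ and $|\nabla U|\le C\langle x\rangle^3$, so \ref{h1} holds. Also $U\in\mathcal C^{3,\beta}$. The potential is neither convex nor four times differentiable, and its gradient is not globally Lipschitz. The $W_2$ bounds of \cite{SZ,YW,CCLZ} therefore do not apply. Our results give rate $3/2$ in $W_2$ for HOLA, rate $2$ for its clipped version, and rate $2+\beta/2$ for the correction \eqref{third}. If the last sum is dropped, then $U$ is smooth. In that case \eqref{third} has rate $3$ in both distances, and Proposition \ref{exist}(i) provides schemes of any prescribed rate.

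\appendix

\section{Proof of Remark \ref{structure} and Proposition \ref{exist}}\label{appA}

Write $\zeta=(z,z')$ and $h=\sqrt{2\gamma}$. By admissibility, $\theta\cdot\Theta(x,z+h\theta,z')$ is a sum of terms
\begin{equation}\label{monomial}
\gamma^{(n+|\alpha|)/2}M(x)\,\theta^\alpha\zeta^\kappa,\qquad|\alpha|\ge1,\qquad n-|\alpha|-|\kappa|\in\{0,2,4,\dots\},
\end{equation}
where $M$ is a polynomial in the derivatives of $U$ of order at most $\min\{n,m\}$. The drift corresponds to $n=1$. A product of $l$ such terms has the same form, with $|\alpha|\ge l$. The exponent $j=(n+|\alpha|)/2$ of $\gamma$ satisfies
\begin{equation}\label{count}
j\ge|\alpha|+|\kappa|/2 .
\end{equation}
Taking the expectation removes the terms with $|\kappa|$ odd. In the remaining ones, $j$ is an integer, $l\le|\alpha|\le j$, and $M\in\mathcal C^{(m-n)_+,\beta}$ with $n=2j-|\alpha|$. This proves Remark \ref{structure}.

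For the proposition, define, for $j\le m$,
\[
\bar A_j(x,\theta)=\frac{(\theta\cdot\nabla)^j\hat\pi(x)}{j!\,\hat\pi(x)} .
\]
These are the Taylor coefficients in $\gamma$ of $e^{U(x)-U(x+\gamma\theta)}$. After $j$ integrations by parts, $\pi(\bar A_j\Phi)=(-1)^j\pi(\Delta^j\Phi)/j!$. So a correction has order $k$ if $A_j=\bar A_j$ for $j\le k$.

We need one observation. Suppose that we add to $\Xi_\gamma$ an admissible term $\Gamma$ such that
\begin{equation}\label{chaos}
\theta\cdot\Gamma(x,z+h\theta,z')=\sum_{e\ge0}\gamma^{k-e/2}P_e(x,\theta,\zeta),
\end{equation}
where $P_e$ does not depend on $\gamma$ and is a combination of Hermite polynomials of degree exactly $e$ in $\zeta$. Then $A_j$ is unchanged for $j<k$, and $P_0$ is added to $A_k$. Indeed, the term $l=1$ of \eqref{symbol} changes by $\gamma^kP_0$. For $l\ge2$, every new term is the product of some $\gamma^{k-e/2}P_e$ and a term of the form \eqref{monomial}. Its expectation vanishes unless $|\kappa|\ge e$. In that case \eqref{count} shows that the total power of $\gamma$ is at least $k+1$.

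(i) For $k=1$, take $\Xi_\gamma=0$. Let $k\ge2$, and suppose that a correction involving at most $k-1$ derivatives satisfies $A_j=\bar A_j$ for $j<k$. Write $A_k-\bar A_k=\sum_{i=1}^kY_i(x,\theta)$, with $Y_i$ homogeneous of degree $i$ in $\theta$. Let $\mathcal W$ be the linear map which sends $z^\alpha$ to the monic Hermite polynomial $\mathrm{He}_\alpha(z)$. Add the term
\[
\Gamma=-\gamma^k\sum_{i=1}^k\frac{h^{1-i}}{i}\,\mathcal W\big[(\nabla_\theta Y_i)(x,\cdot)\big](z).
\]
Its $i$-th summand is admissible with $n=2k-i\ge k$, and involves at most $k$ derivatives of $U$. The formula $\mathrm{He}_\alpha(z+b)=\sum_\kappa\binom\alpha\kappa b^{\alpha-\kappa}\mathrm{He}_\kappa(z)$ gives \eqref{chaos}. By Euler's identity, $P_0=-\sum_iY_i$. The new correction therefore satisfies $A_j=\bar A_j$ for $j\le k$.

(ii) If $\Theta$ is affine in $\zeta$, then $hZ+\Theta$ is Gaussian, say with mean $b$ and covariance $\Sigma$. As formal series,
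\begin{equation}\label{gaussian}
\sum_j\gamma^jA_j=\exp\big(\theta\cdot b+\tfrac12\theta\cdot\Sigma\theta-\gamma|\theta|^2\big).
\end{equation}
For $\Xi_\gamma=0$ this gives $A_2-\bar A_2=\frac12\theta\cdot H\theta$. The first step of the recursion thus produces $\Xi_\gamma=-h\gamma Hz/4$. For this correction, the exponent in \eqref{gaussian} is
\[
-\gamma\,\theta\cdot\nabla U-\frac{\gamma^2}2\theta\cdot H\theta+\frac{\gamma^3}{16}|H\theta|^2 .
\]
Hence $A_3-\bar A_3=\frac1{16}|H\theta|^2+\frac16\theta\cdot\nabla^3U[\theta,\theta]$, and the second step adds
\[
-\frac{h\gamma^2}{32}H^2z-\frac{\gamma^2}{12}\big(\nabla^3U[z,z]-\nabla\Delta U\big).
\]
To arrive at \eqref{third}, add $\frac{\gamma^2}{12}(\nabla^3U[z',z']-\nabla\Delta U)$. This term satisfies \eqref{chaos} with $k=3$ and only $P_2$ nonzero, so it does not change $A_j$ for $j\le3$.

(iii) For \eqref{second}, formula \eqref{gaussian} gives
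\[
A_2-\bar A_2=\tfrac12\theta\cdot(H\nabla U-\nabla\Delta U)-\tfrac12\theta\cdot H\theta .
\]
The corresponding operator is $\Phi\mapsto-\dv(\hat\pi H\nabla\Phi)/(2\hat\pi)$, whose integral against $\pi$ vanishes. \qed

\section{Proof of Lemma \ref{density}}\label{appB}

Fix $x\in D$ and $|z'|\le2r$. Put $\tilde\eta(z)=\chi(z/2)\eta(x,z,z')$ and $\Psi_t(z)=z+t\tilde\eta(z)$ for $t\in[0,1]$. The function $\tilde\eta$ and its derivatives of any fixed order are $O(hr^C)$. So $\Psi_t$ is a diffeomorphism of $\R^d$, and the derivatives of $\Psi_t^{-1}$ of each fixed positive order are bounded. For $f\in C_c^\infty$, Taylor's formula gives
\[
\E f(\Psi_1(Z))=\sum_{l<N}\frac1{l!}\E\,\nabla^lf(Z)[\tilde\eta(Z)^{\otimes l}]+\int_0^1\frac{(1-t)^{N-1}}{(N-1)!}\,\E\,\nabla^Nf(\Psi_t(Z))[\tilde\eta(Z)^{\otimes N}]\,dt .
\]
Change variables in the last term and integrate by parts. The density of $\Psi_1(Z)$ is then seen to be
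\[
\sum_{l<N}\frac{(-1)^l}{l!}\dv^l(\varphi\,\tilde\eta^{\otimes l})+(-1)^N\int_0^1\frac{(1-t)^{N-1}}{(N-1)!}\dv^N\Big(\frac{\varphi\,\tilde\eta^{\otimes N}}{\det\nabla\Psi_t}\circ\Psi_t^{-1}\Big)dt .
\]
For $|z|\le r$ we have $\varphi(\Psi_t^{-1}(z))\le2\varphi(z)$. On this set the integral is therefore $O(h^Nr^C)\varphi(z)$, and $\tilde\eta$ agrees with $\eta$ in a neighbourhood of the set.

Define $q(x,\cdot)$ as the density of the law of $X_1$ restricted to the event
\[
\{|X_1-x|\le hr,\ |Z|\le2r,\ |Z'|\le2r\},
\]
which has probability $1-O(h^\infty)$. Given $Z'=z'$ with $|z'|\le2r$, this event is $\{|\Psi_1(Z)|\le r\}$, and on it $X_1=x+h\Psi_1(Z)$. Average the density above over $|z'|\le2r$. In the finite sum, extending the average to all $z'$ costs $O(h^\infty)\varphi(z)$. Comparison with \eqref{QN} proves \eqref{edge}.

Next, $\eta=-\frac h2\nabla U+2^{-3/2}h^2F_2+\eta'$, where $F_2$ is linear in $(z,z')$ and the polynomial $\eta'$ has coefficients $O(h^3r^C)$. Inserting this in \eqref{QN} and \eqref{edge} with $N=4$ gives
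\[
h^dq(x,y)/\varphi(z)=1-\tfrac h2\nabla U(x)\cdot z+h^2P(x,z)+O(h^3r^C).
\]
Here $P$ is an even polynomial in $z$, whose coefficients are polynomials in $\nabla U(x)$ and $H(x)$. This proves \eqref{first}. Take logarithms and expand $U(x+hz/2)$ to second order. We obtain
\[
\log\frac{e^{-U(x)}h^dq(x,y)}{\varphi(z)}=-U\Big(\frac{x+y}2\Big)+h^2\tilde P(x,z)+O(h^3r^C),
\]
with $\tilde P$ of the same kind as $P$. Since $m\ge3$, we have $\tilde P(y,-z)=\tilde P(y,z)=\tilde P(x,z)+O(hr^C)$. Exchanging $x$ and $y$ thus changes the right side by $O(h^3r^C)$, which proves \eqref{balance}. \qed

\section{Proof of Lemma \ref{poisson}}\label{appC}

By \eqref{poincare} and the Lax--Milgram theorem, there is a unique $\phi=G\psi\in H^1(\pi)$ with $\pi(\phi)=0$ and
\[
\pi(\nabla\phi\cdot\nabla v)=\pi(\bar\psi v)\qquad\text{for all }v\in H^1(\pi).
\]
The operator $G$ is bounded and self-adjoint on $L^2(\pi)$. Note also that $\|\bar\psi\|_b\le C\|\psi\|_b$ for every real $b$.

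Let $w$ be a bounded positive Lipschitz function with $|\nabla w|\le aw$. The choice $v=w^2\phi$ gives
\[
\|\nabla(w\phi)\|_0^2=\pi(w^2\phi\bar\psi)+\|\phi\nabla w\|_0^2\le\|w\bar\psi\|_0^2+(1+a^2)\|w\phi\|_0^2 .
\]
By \eqref{compact}, there are $C$ and $M$, independent of the choice of $w$, such that
\[
\|w\phi\|_{1,0}\le C\big(\|w\bar\psi\|_0+\|\one_{\{|x|\le M\}}w\phi\|_0\big).
\]
Take $w=\min\{V_a,n\}$ and let $n\to\infty$. This gives $\|G\psi\|_a\le C\|\psi\|_a$. By self-adjointness, $\|G\psi\|_{-a}\le C\|\psi\|_{-a}$. The choice $w=V_{-a}$ now yields
\begin{equation}\label{H1bound}
\|\phi\|_{1,-a}\le C\|\psi\|_{-a}.
\end{equation}

For the higher derivatives we use the estimate
\begin{equation}\label{elliptic}
\|v\|_{2,b-1}\le C\big(\|v\|_{1,b}+\|\Delta v\|_b\big),\qquad b\in\R,
\end{equation}
where derivatives are taken in the sense of distributions. To prove it, let $w=V_{b-1}\hat\pi^{1/2}$, so that $w+|\nabla w|+|\nabla^2w|\le CV_b\hat\pi^{1/2}$. The norms of $wv$ and $\Delta(wv)$ in $L^2(dx)$ are bounded by the right side of \eqref{elliptic}. By Plancherel's theorem, so is the norm of $\nabla^2(wv)$. By the product rule, so is that of $w\nabla^2v$.

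We have $\Delta\phi=\nabla U\cdot\nabla\phi-\bar\psi$. Hence \eqref{H1bound} and \eqref{elliptic} with $b=-a-1$ give $\|\phi\|_{2,-a-2}\le C\|\psi\|_{-a}$. If $\psi\in H^1(\pi)$, then
\[
\Delta\partial_j\phi=\nabla U\cdot\nabla\partial_j\phi+\nabla\partial_jU\cdot\nabla\phi-\partial_j\psi .
\]
Apply \eqref{elliptic} to $\partial_j\phi$ with $b=-3$, and use the bound just proved, with $a=0$, for $\bar\psi$. This gives $\|\phi\|_{3,-4}\le C\|\bar\psi\|_{1,0}$, which is at most $C\|\nabla\psi\|_0$ by \eqref{poincare}. \qed

\end{document}
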